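# Quadratically Many Delay Windows for Consensus of Compounded-Order Multi-Agent Systems on Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Guo, Zhu and Cao proposed delay bounds for consensus in networks that contain both integer-order and fractional-order integrators. This paper studies how far such bounds can be improved on connected undirected networks with one common delay. If all agents have the same order, the delays that give consensus form one interval. We show that mixing the orders destroys this structure, for every fractional order $\alpha\in(0,1)$. A tree of $4r+1$ agents, only one of them fractional, can have $r+1$ separate consensus windows. A network of $n$ agents can have $\binom{\lfloor n/5\rfloor}{2}+1$ windows. In both constructions the switches lie arbitrarily close to a degree bound below which consensus is guaranteed. The quadratic order is optimal: for fixed $\alpha$, only $O(n^2)$ windows begin below any fixed multiple of that bound. Moreover, consensus is impossible beyond $\exp(C\sqrt{\log n}/\alpha)$ times the bound, where $C$ is an absolute constant. Hence, for fixed $\alpha$, the largest possible number of windows is $n^{2+o(1)}$.

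## 1. Introduction

Fractional derivatives describe systems with long memory, such as bodies moving in viscoelastic media [1]. When the members of a team work in different media, some may obey ordinary differential equations and others fractional ones.

A basic question about such a team is how much delay its consensus protocol tolerates. For first-order agents on a connected undirected graph, Olfati-Saber and Murray [2] proved that consensus holds exactly when the common delay satisfies $\tau<\pi/(2\gamma\rho_L)$. Here $\gamma$ is the gain and $\rho_L$ is the Laplacian spectral radius. Tian and Liu [3] gave sufficient conditions for unequal delays. For agents of one fractional order, Shen and Cao [4] obtained necessary and sufficient conditions, again in the form of a threshold. See [5] for later work on stability regions.

Yang, Guo, Zhu and Cao [6] studied *compounded-order* networks, in which agents of order $1$ and of order $\alpha$ interact. With $\bar d$ the largest degree, they proposed the conditions
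$$
\tau<\frac{\pi}{2(2\gamma\bar d)^{1/\alpha}}\qquad\text{and, for symmetric graphs,}\qquad \tau<\frac{\pi}{2(\gamma\rho_L)^{1/\alpha}}. \tag{1}
$$
The single-order theory suggests that (1) could be sharpened to an exact threshold for each network.

We show that no such threshold exists in general, even for undirected graphs and a common delay. As the delay grows, consensus can be lost and regained a number of times proportional to $n^2$. This can happen arbitrarily close to both bounds in (1). We also prove that the quadratic order is optimal, and we bound the position of the last window.

Stability switches are classical for delayed oscillators [7], where a few crossing frequencies recur as the delay passes through successive periods. Here no agent has order above one, and the switches we construct occur within an arbitrarily small fraction of one period. We know of no earlier example in which consensus returns for this model. The quadratic construction adapts the "bubbles of instability" that arise at eigenvalue collisions in mechanics [8]. The upper bound on the number of windows combines the Kronecker-product test for crossing frequencies [9] with Jensen's formula. The bound on the last window is similar in spirit to Kahan's estimate for nearly Hermitian matrices [10].

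Section 2 recalls the Caputo derivative. Section 3 states the problem and a root criterion. Section 4 contains the main results, Section 5 gives examples, and Section 6 concludes.

## 2. Fractional Calculus

For $0<\alpha<1$, the Caputo derivative is
$$
f^{(\alpha)}(t)=\frac1{\Gamma(1-\alpha)}\int_0^t(t-\theta)^{-\alpha}f'(\theta)\,d\theta ,
$$
and $f^{(1)}=f'$. For continuous $u$, the equation $f^{(\alpha)}=u$ is understood in the integral form
$$
f(t)=f(0)+\frac1{\Gamma(\alpha)}\int_0^t(t-\theta)^{\alpha-1}u(\theta)\,d\theta .
$$
The Laplace transforms then satisfy $\hat f(s)=f(0)/s+s^{-\alpha}\hat u(s)$. Powers take their principal values, and $j$ is the imaginary unit.

## 3. Problem statement

A *network* consists of $n\ge2$ agents with orders $\alpha_i\in\{1,\alpha\}$, where $0<\alpha<1$, and symmetric weights $a_{ik}=a_{ki}\ge0$ with $a_{ii}=0$. Let $d_i=\sum_ka_{ik}$ and let $L$ be the Laplacian. For a gain $\gamma>0$ and a common delay $\tau>0$, the system of [6] is
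$$
x_i^{(\alpha_i)}(t)=-\gamma\sum_k a_{ik}\,[x_i(t-\tau)-x_k(t-\tau)],\qquad i=1,\dots,n. \tag{2}
$$
Each $C^1$ history on $[-\tau,0]$ determines a unique continuous solution, which is exponentially bounded. The network *reaches consensus* if $x_i(t)-x_k(t)\to0$ for all $i,k$ and all such histories. A *window* is a connected component of the set of delays at which it reaches consensus.

Our reference scale is the agentwise form of the first bound in (1):
$$
\hat\tau=\frac{\pi}{2\Omega},\qquad \Omega=\max_i\,(2\gamma d_i)^{1/\alpha_i}.
$$
Put
$$
Z(s)=e^{s\tau}\operatorname{diag}(s^{\alpha_i}),\qquad \Delta(s)=\det(Z(s)+\gamma L).
$$
A *root* is a zero $s\neq0$ of $\Delta$ with $|\arg s|<\pi$. A network is *stable* if it has no root with $\operatorname{Re}s\ge0$, and *unstable* if it has a root with $\operatorname{Re}s>0$. These two terms also apply to disconnected networks.

**Lemma 1.** Every root with $\operatorname{Re}s\ge0$ satisfies $|\operatorname{Im}s|\ge\pi/(2\tau)$ and $|s|\le\Omega$.

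**Proof.** By conjugation, assume $\operatorname{Im}s\ge0$. If $s>0$, then $Z+\gamma L$ is positive definite. If $0<\tau\operatorname{Im}s<\pi/2$, every diagonal entry of $Z$ has positive imaginary part, so $Z+\gamma L$ is again invertible. Finally, at a root we have $1\le\|\gamma Z^{-1}L\|_\infty\le\max_i2\gamma d_i|s|^{-\alpha_i}$. ∎

These roots therefore stay in a compact set near which $\Delta$ is analytic. By Hurwitz's theorem, stability and instability both persist under small changes of the weights and the delay.

**Lemma 2.** A connected network reaches consensus if and only if it is stable. In particular, it reaches consensus for all $\tau<\hat\tau$.

**Proof.** Write $\gamma L=RR^T$ with $R\in\mathbb R^{n\times(n-1)}$ of full rank, and put $\chi=R^Tx$. Consensus means $\chi(t)\to0$. Let
$$
G=R^TZ^{-1}R,\qquad \Psi(s)=\int_0^\tau e^{-st}\chi(t-\tau)\,dt .
$$
Then $\det(I+G)=\Delta/\det Z$, and (2) gives
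$$
(I+G)\hat\chi=\chi(0)/s-e^{s\tau}G\Psi. \tag{3}
$$

Suppose the network is stable, and consider $\operatorname{Re}s\ge0$. Near $0$, the diagonal entries of $Z^{-1}$ have modulus at least $\frac12|s|^{-\alpha}$, and their arguments differ by at most $\pi/2$. Hence $|u^*Gu|\ge c|s|^{-\alpha}\|u\|^2$ for some $c>0$ and all $u$. It follows that $(I+G)^{-1}=O(|s|^\alpha)$ and $\hat\chi=O(|s|^{\alpha-1})$.

At infinity, $\Psi=O(1/|s|)$, so $\hat\chi-\chi(0)/(s+1)=O(|s|^{-1-\alpha})$. The inversion integral of this difference can thus be moved to the imaginary axis, where it converges absolutely. The Riemann–Lebesgue lemma gives $\chi\to0$.

Conversely, let $s_0$ be a root with $\operatorname{Re}s_0\ge0$, and take $u\ne0$ with $u^T(I+G(s_0))=0$. If $\chi\to0$, then (3) holds for $\operatorname{Re}s>0$, and $\delta\hat\chi(s_0+\delta)\to0$ as $\delta\downarrow0$. Multiplying (3) by $u^T$ and taking this limit gives
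$$
u^T\chi(0)/s_0+e^{s_0\tau}u^T\Psi(s_0)=0 .
$$
This fails for a history with a fixed value $u^T\chi(0)\neq0$ and sufficiently small $L^1$ norm.

The last assertion follows from Lemma 1. ∎

**Remark 1.** If all agents have the same order $a$, then $\Delta$ is a product of factors $s^ae^{s\tau}+\gamma\lambda$. At a zero $s=j\omega$ of such a factor, $\operatorname{Re}(ds/d\tau)^{-1}=a/\omega^2>0$. Roots cross only to the right, so a connected network has exactly one window, as in [2,4].

## 4. Delay windows of compounded-order multi-agent systems

### 4.1. One fractional agent

In the two constructions we take $\gamma=1$, since the gain can be absorbed into the weights.

Put $z=se^{s\tau}$ and $y=s^\alpha e^{s\tau}$. At $(s,\tau)=(j,\pi/2)$ we have $z=-1$, and nearby $s$ and $y$ are analytic functions of $(z,\tau)$. Let
$$
\beta=\frac{(1+\alpha)\pi}2,\qquad v=\frac1{1+j\pi/2},\qquad \sigma=jv .
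$$
At $(z,\tau)=(-1,\pi/2)$, implicit differentiation gives
$$
y=e^{j\beta},\qquad s_z=-\sigma,\qquad s_\tau=v,\qquad y_\tau=(1-\alpha)\sigma e^{j\beta}. \tag{4}
$$
Note that $\operatorname{Re}v>0$ and $\arg\sigma=\arctan(2/\pi)\in(\pi/6,\pi/4)$.

A *spider* has a fractional centre and $2r$ legs. Leg $k$ consists of two integer-order agents joined with weight $w_k$, one of which is joined to the centre with weight $g_k$. For real $p_k$, positive $q_k$ and small $\varepsilon>0$, set
$$
g_k=\varepsilon\sqrt{2q_k},\qquad \lambda_k=1+\varepsilon^2p_k,\qquad w_k=\frac{\lambda_k(\lambda_k-g_k)}{2\lambda_k-g_k}. \tag{5}
$$
As $\varepsilon\to0$, we have $g_k\to0$, $w_k\to1/2$ and $\hat\tau\to\pi/2$.

**Lemma 3.** For each $r\ge1$ there are numbers $0<\theta_1<\dots<\theta_r$, a base point $(p^0,q^0,\pi/2,0)$ with all $q_k^0>0$, and analytic functions $\mu_i,E_i$ ($1\le i\le r$) of $(p,q,\tau,\varepsilon)$ near it, with the following properties.

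(a) For $\varepsilon>0$, the $2r$ numbers $s\big(-1+\varepsilon^2(\mu_i\pm\sqrt{E_i}),\tau\big)$ are roots. Together with their conjugates, they include all roots with $\operatorname{Re}s\ge0$, counted with multiplicity.

(b) At the base point, $\mu_i=-j\theta_i/\sigma$ and $E_i=0$. The map $(p,q)\mapsto(\mu_i,E_i)_{i\le r}$ from $\mathbb R^{4r}$ to $\mathbb C^{2r}$ has invertible derivative there.

(c) The value $K_i$ of $\sigma^2\partial_\tau E_i$ at the base point is not real. If $r=1$, then $\operatorname{Im}K_1>0$.

**Proof.** Eliminating the legs gives
$$
\Delta=\Big(y+\sum_kg_k-\sum_k\frac{g_k^2(z+w_k)}{D_k}\Big)\prod_kD_k,
$$
where, by (5),
$$
D_k=(z+g_k+w_k)(z+w_k)-w_k^2=(z+\lambda_k)(z+g_kw_k/\lambda_k).
$$
Substitute $z=-1+\varepsilon^2\zeta$. Then
$$
D_k=-\varepsilon^2(\zeta+p_k)(1+O(\varepsilon)),\qquad g_k^2(z+w_k)=-\varepsilon^2q_k(1+O(\varepsilon)).
$$
So $f=\varepsilon^{-4r}\Delta$ extends analytically to $\varepsilon=0$, where
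$$
f=y(-1,\tau)P(\zeta)-Q(\zeta),\qquad P=\prod_k(\zeta+p_k),\qquad \frac QP=\sum_k\frac{q_k}{\zeta+p_k}. \tag{6}
$$

*The base point.* The points $\zeta_i=-j\theta_i/\sigma=-\theta_i(1+j\pi/2)$ lie in the lower half-plane. Put
$$
F=\prod_i(\zeta-\zeta_i)^2,\qquad F^*=\prod_i(\zeta-\bar\zeta_i)^2 .
$$
We use the Hermite–Biehler argument. Write $F=A+jB$ with real polynomials $A,B$. For $\operatorname{Im}\zeta>0$ we have $|F^*|<|F|$, and hence $\operatorname{Im}(A/B)>0$.

The polynomials $P=A+B\cot\beta$ and $Q=B/\sin\beta$ satisfy $F=P-e^{-j\beta}Q$. They are coprime because $F$ and $F^*$ are. The real rational function $Q/P$ vanishes at infinity and maps the upper half-plane into the lower one. Its poles are therefore real and simple, with positive residues. This defines $(p^0,q^0)$ through (6).

At the base point $f=e^{j\beta}F$. By Weierstrass preparation, near each $\zeta_i$ the function $f$ is a nonvanishing analytic factor times $(\zeta-\mu_i)^2-E_i$. This defines $\mu_i$ and $E_i$.

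*Part (a).* At $\varepsilon=0$ and $\tau=\pi/2$, we have $\Delta=yz^{2r}(z+1)^{2r}$. By Lemma 1, its only roots with $\operatorname{Re}s\ge0$ are $\pm j$, each of multiplicity $2r$. We have exhibited $2r$ roots near $j$, so Lemma 1 and Hurwitz's theorem give (a).

*Part (b).* At $\varepsilon=0$ and $\tau=\pi/2$, the map factors as
$$
(p,q)\mapsto(P,Q)\mapsto P-e^{-j\beta}Q\mapsto(\mu_i,E_i)_{i\le r}.
$$
The first arrow is a local diffeomorphism because the $p_k^0$ are distinct. The second is a real affine bijection onto the monic complex polynomials of degree $2r$, because $e^{-j\beta}$ is not real. The third is a local diffeomorphism because the quadratic factors are pairwise coprime.

*Part (c).* Differentiating the factorization in $\tau$ at $\zeta_i$ and using (4) gives
$$
\partial_\tau E_i=-(1-\alpha)\sigma P(\zeta_i)\Big/\prod_{k\ne i}(\zeta_i-\zeta_k)^2 .
$$
Since $2jP\sin\beta=e^{j\beta}F-e^{-j\beta}F^*$, we obtain
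$$
K_i=\frac{2(1-\alpha)(\operatorname{Im}\zeta_i)^2}{\sin\beta}\;\sigma^3e^{-j\alpha\pi/2}\prod_{k\ne i}\Big(\frac{\zeta_i-\bar\zeta_k}{\zeta_i-\zeta_k}\Big)^2 .
$$
For $r=1$, this gives $\arg K_1=3\arctan(2/\pi)-\alpha\pi/2\in(0,\pi)$.

For $r\ge2$ and $k\ne i$, the argument of $(\zeta_i-\zeta_k)^2$ is constant, while that of $\zeta_i-\bar\zeta_k$ varies strictly with $\theta_k$. So each $\operatorname{Im}K_i$ is a real-analytic function, not identically zero, on the connected set $0<\theta_1<\dots<\theta_r$. A generic choice of $\theta$ gives (c). ∎

**Theorem 1.** Let $0<\alpha<1$, $\gamma>0$, $\eta>0$ and $r\ge1$. There is a weighted tree with $4r+1$ agents, exactly one of them fractional, such that at least $r+1$ windows meet $(0,(1+\eta)\hat\tau]$.

**Proof.** Let $b_i,c_i$ be real numbers, to be chosen below. By Lemma 3(b) and the implicit function theorem, for small $\varepsilon$ we can choose $(p,q)$, tending to $(p^0,q^0)$, so that at $\tau=\pi/2$
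$$
s(-1+\varepsilon^2\mu_i,\pi/2)=j(1+\varepsilon^2\theta_i)+\varepsilon^4c_i,\qquad \sigma^2E_i=-\varepsilon^4K_ib_i .
$$
Indeed, by (4) the first equation prescribes a value $\mu_i=\zeta_i+O(\varepsilon^2)$.

Keep these weights and take $\tau=\pi/2+\varepsilon^4t$, with $t$ fixed. Then $\mu_i$ changes by $O(\varepsilon^4)$, and $\sigma^2E_i=\varepsilon^4(K_i(t-b_i)+o(1))$. The roots in Lemma 3(a) become
$$
j(1+\varepsilon^2\theta_i)+\varepsilon^4\Big(c_i+vt\pm\sqrt{K_i(t-b_i)}+o(1)\Big). \tag{7}
$$
For $t\le b_i$, the larger real part in the $i$th pair is $\varepsilon^4(c_i+\varphi_i(t)+o(1))$, where
$$
\varphi_i(t)=t\operatorname{Re}v+\kappa_i\sqrt{b_i-t},\qquad \kappa_i=|\operatorname{Re}\sqrt{-K_i}|.
$$
By Lemma 3(c), $\kappa_i>0$. So $\varphi_i$ is strictly concave, with its maximum at $b_i-m_i$, where $m_i=\kappa_i^2/(2\operatorname{Re}v)^2>0$.

Choose $0<t_0<t_1<\dots<t_{2r}<\min_im_i$, and put $b_i=t_{2i-1}+m_i$. Choose $c_i$ so that $c_i+\varphi_i$ is positive at $t_{2i-1}$ and negative at every other $t_l$. For small $\varepsilon$, the spider with delay $\pi/2+\varepsilon^4t_l$ is then stable for even $l$ and unstable for odd $l$. Since $\hat\tau\to\pi/2$, Lemma 2 completes the proof. ∎

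### 4.2. Quadratically many windows

To obtain more windows, we build five-agent cells whose critical roots move *along* the imaginary axis, to first order in the delay. The roots of different cells move at different speeds, so every pair collides. An edge between two cells turns their collision into an interval of instability.

**Lemma 4.** For each $r$ there are $\omega>0$ and $r$ two-legged spiders, called *cells*, with the following properties at $\tau=\pi/2$. Their weights can be taken arbitrarily close to $g_1=g_2=0$, $w_1=w_2=1/2$.

(a) The only roots of cell $k$ with $\operatorname{Re}s\ge0$ are the simple roots $\pm j\omega$.

(b) The root $j\omega$ of cell $k$ has velocity $ds/d\tau=j\nu_k$, where $\nu_1,\dots,\nu_r$ are distinct real numbers.

(c) This root can be moved by any small complex amount, using weights that depend smoothly on that amount.

(d) Cell $k$ has a distinguished agent, its *port*. Let $\Delta_k$ be the determinant of the cell and $C_k$ the diagonal cofactor of $Z+L$ at the port. Then the numbers $\rho_k=C_k(j\omega)/\partial_s\Delta_k(j\omega)$ have nonzero real parts, all of the same sign.

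**Proof.** Use Lemma 3 with two legs, and fix a small $\varepsilon$. Choose the weights so that $E_1=0$ and the resulting double root is $j\omega$, where $\omega=1+\varepsilon^2\theta_1$. Nearby, $\Delta$ is a nonvanishing analytic factor times $(s-c)^2-d$.

The map $\zeta\mapsto s$ is conformal. So by Lemma 3(b), the values $(c,d)\in\mathbb C^2$ at $\tau=\pi/2$ are local coordinates for the four weights. At the double root,
$$
K:=\partial_\tau d=\varepsilon^4s_z^2\,\partial_\tau E_1 .
$$
By Lemma 3(c), $\operatorname{Im}K>0$ if $\varepsilon$ is small. In particular, $\partial_\tau\Delta\ne0$ there.

We first choose the port. At the double root, $\partial_s\Delta=0$. Hence the sum of the four diagonal cofactors at the integer-order agents equals the cofactor at the centre multiplied by
$$
-s^{\alpha-1}\frac{\alpha+s\tau}{1+s\tau}.
$$
The cofactor at the centre is $D_1D_2$. It is nonzero because $z$ is not real. The multiplier is not real for small $\varepsilon$, because the argument of its negative tends to
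$$
-(1-\alpha)\frac\pi2+\arctan\frac2\pi-\arctan\frac{2\alpha}\pi\in\Big(-\frac\pi2,0\Big).
$$
So the five cofactors cannot all be real multiples of $\partial_\tau\Delta$. Take as port an agent whose cofactor $C$ satisfies $\operatorname{Im}(C/\partial_\tau\Delta)\ne0$.

Now set $(c,d)=(j\omega-h,h^2)$, where $h$ is small and $\operatorname{Re}h>0$. The double root splits into $j\omega$ and $j\omega-2h$, which gives (a). Varying $c$ gives (c).

The velocity of the root $j\omega$ is
$$
V=\partial_\tau c+\frac{\partial_\tau d}{2h}=\frac{K+O(|h|)}{2h}.
$$
We have $\arg K-\pi/2\in(-\pi/2,\pi/2)$. For each small modulus $|h|$, the intermediate value theorem gives an argument of $h$ near $\arg K-\pi/2$ for which $V=j\nu$ with $\nu>0$. Since $\nu\to\infty$ as $h\to0$, we can select $r$ distinct velocities. This proves (b).

Finally, $V=-\partial_\tau\Delta/\partial_s\Delta$ gives $\rho=-j\nu C/\partial_\tau\Delta$. Thus $\operatorname{Re}\rho=\nu\operatorname{Im}(C/\partial_\tau\Delta)$, which has one fixed sign for small $h$. This proves (d). ∎

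**Theorem 2.** Let $0<\alpha<1$, $\gamma>0$, $\eta>0$ and $n\ge10$, and put $N=\binom{\lfloor n/5\rfloor}2$. There are delays $\tau_0<\tau_1<\dots<\tau_{2N}$ with the following property. For every $J\subseteq\{1,\dots,N\}$, some connected network of $n$ agents

- satisfies $\tau_{2N}\le(1+\eta)\hat\tau$,
- fails to reach consensus at $\tau_{2i-1}$ for every $i\in J$, and
- reaches consensus at all the other delays in the list.

For $J=\{1,\dots,N\}$, at least $N+1$ windows meet $(0,(1+\eta)\hat\tau]$.

**Proof.** Take $r=\lfloor n/5\rfloor$ cells from Lemma 4. Choose generic real numbers $o_k$, so that the lines $\ell_k(t)=o_k+\nu_kt$ cross pairwise at $N$ distinct times $t_1<t_3<\dots<t_{2N-1}$. Add even-indexed times so that $t_0<t_1<\dots<t_{2N}$.

Let $H$ be the graph on $\{1,\dots,r\}$ whose edges are the pairs that cross at the times $t_{2i-1}$ with $i\in J$. Write $A_H$ and $L_H$ for its adjacency and Laplacian matrices.

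Let $b,\delta>0$ be small. For each edge of $H$, join the two ports with weight $\delta b$. By Lemma 4(c), retune cell $k$ so that, in isolation and at $\tau=\pi/2$, its critical root is $j\omega+\delta e_k$, where
$$
e_k=jo_k-b^{3/2}+b\rho_k\deg_H(k).
$$
By the matrix determinant lemma, the whole network has
$$
\Delta=\det\big(\operatorname{diag}(\Delta_k)+\delta b\operatorname{diag}(C_k)L_H\big).
$$

Put $s=j\omega+\delta\xi$ and $\tau=\pi/2+\delta t$. For bounded $\xi$ and fixed $t$,
$$
\Delta_k=\delta\,\partial_s\Delta_k(j\omega)\,\big(\xi-e_k-j\nu_kt+O(\delta)\big),
$$
where the derivative is that of the original cell. Therefore, as $\delta\to0$, the function $\delta^{-r}\Delta$ converges locally uniformly to a nonzero multiple of $\det(\xi I-T(t))$, where
$$
T(t)=j\operatorname{diag}(\ell_k(t))-b^{3/2}I+b\operatorname{diag}(\rho_k)A_H .
$$

At $\delta=0$, the only roots with $\operatorname{Re}s\ge0$ are $\pm j\omega$, each of multiplicity $r$. So the $r$ eigenvalues of $T(t)$ account for all roots near $j\omega$. For small $\delta$, the network is stable if these eigenvalues all have negative real part. It is unstable if one has positive real part.

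We now apply first-order perturbation theory in $b$ to the diagonal matrix $j\operatorname{diag}(\ell_k(t))$ [11, Ch. II]. The shifts of each group of equal eigenvalues are the eigenvalues of the corresponding principal block of $b\operatorname{diag}(\rho_k)A_H$ plus a matrix of size $O(b^2)$. At each $t_l$, at most one pair of the $\ell_k$ coincides. There are two cases.

1. No coinciding pair is an edge of $H$. Then all these blocks vanish, and every eigenvalue of $T(t_l)$ has real part $-b^{3/2}+O(b^2)<0$.
2. The coinciding pair $\{k,k'\}$ is an edge of $H$. Then two eigenvalues have real parts $\pm b\operatorname{Re}\sqrt{\rho_k\rho_{k'}}+O(b^{3/2})$. By Lemma 4(d), $\rho_k\rho_{k'}\notin(-\infty,0]$, so one of them is positive.

Fix $b$ and then $\delta$ small enough for all of the finitely many $J$ and $l$, and set $\tau_l=\pi/2+\delta t_l$. Add the remaining $n-5r$ agents, and connect the graph with edges weak enough to preserve stability or instability at each $\tau_l$. Both $\hat\tau$ and $\tau_{2N}$ can be made arbitrarily close to $\pi/2$. Lemma 2 completes the proof. ∎

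**Remark 2.** In both constructions, $2\gamma\bar d$ and $\gamma\rho_L$ are arbitrarily close to $1$. The switches therefore occur arbitrarily close to both bounds in (1).

### 4.3. Optimality

**Theorem 3.** For every connected network and every $\Lambda\ge1$, the number of windows that meet $(0,\Lambda\hat\tau]$ is at most
$$
1+2(\Lambda+4)\Big(\frac1\alpha+\log\Lambda\Big)n^2 .
$$

**Proof.** All but at most one of these windows have a right endpoint $\tau\le\Lambda\hat\tau$. At such a delay the network is neither stable nor unstable, so it has a root $j\omega$ with $\omega>0$. By Lemma 1, $\Omega/\Lambda\le\omega\le\Omega$.

Define the entire functions
$$
N_\pm(u)=\gamma\operatorname{diag}\big(e^{-\alpha_i(u\pm j\pi/2)}\big)L,\qquad \Phi(u)=\det\big(I-N_+(u)\otimes N_-(u)\big).
$$
The number $j\omega$ is a root exactly when $-e^{j\omega\tau}$ is an eigenvalue of $N_+(\log\omega)$.

For real $u$, we have $N_-(u)=\overline{N_+(u)}$. Suppose $N_+(u)$ has $h$ distinct eigenvalues of modulus one. Their eigenvectors $\psi$ give $h$ independent null vectors $\psi\otimes\bar\psi$ of $I-N_+\otimes N_-$. Hence $\Phi$ vanishes at $u$ to order at least $h$.

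Put $u_0=\log\Omega+1/\alpha$ and $a=1/\alpha+\log\Lambda\ge1$. All relevant values of $\log\omega$ lie in the disc $|u-u_0|\le a$. From $\|N_\pm(u)\|_\infty\le\max_i(\Omega e^{-\operatorname{Re}u})^{\alpha_i}$ we get
$$
|\Phi(u_0)|\ge(1-e^{-2})^{n^2},\qquad \max_{|u-u_0|\le2a}|\Phi(u)|\le(1+e^{4a})^{n^2}.
$$
By Jensen's formula, $\Phi$ has at most $(4a+1)n^2/\log2\le8an^2$ zeros in the smaller disc.

So there are at most $8an^2$ pairs $(\omega,e^{j\omega\tau})$. Since $\omega\tau\le\Lambda\pi/2$, each pair arises from at most $1+\Lambda/4$ delays. ∎

**Theorem 4.** There is an absolute constant $C$ such that, if a connected network reaches consensus at the common delay $\tau$, then
$$
\tau\le\exp\big(C\sqrt{\log n}/\alpha\big)\,\hat\tau .
$$

**Proof.** Put $\Theta=\operatorname{diag}(\tau^{\alpha_i})$, $M=\gamma\Theta^{1/2}L\Theta^{1/2}$ and $D(\xi)=e^\xi\operatorname{diag}(\xi^{\alpha_i})$. By Lemma 2 with $\xi=s\tau$, the matrix $D+M$ is invertible for $\operatorname{Re}\xi>0$. Hence
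$$
\mathcal R(\xi)=\big(I+D^{-1/2}MD^{-1/2}\big)^{-1}
$$
is analytic there, where $D^{1/2}=e^{\xi/2}\operatorname{diag}(\xi^{\alpha_i/2})$.

Write $D=|D|U$, where $U=\operatorname{diag}(e^{j\phi_i})$ and $\phi_i=\operatorname{Im}\xi+\alpha_i\arg\xi$. The matrix $M_\xi=|D|^{-1/2}M|D|^{-1/2}$ is positive semidefinite, and in the spectral norm
$$
\|\mathcal R(\xi)\|=\|(U+M_\xi)^{-1}\| .
$$

If $\|M_{100+j\pi}\|\le1$, then $\|M\|$ is bounded by an absolute constant. Otherwise, by continuity, there is $\xi_*=X+j\pi$ with $X>100$ and $\|M_{\xi_*}\|=1$. Then
$$
1+\|M\|\le1+e^X|\xi_*|\le e^{2X}.
$$
We bound $X$ by estimating $\mathcal R$ on the rectangle
$$
|\operatorname{Re}\xi-X|\le X/2,\qquad |\operatorname{Im}\xi-\pi|\le h:=20/X .
$$

*At the centre.* Let $\psi$ be a unit vector with $M_{\xi_*}\psi=\psi$. Then $\|(U+M_{\xi_*})\psi\|\le\|U+I\|\le\arg\xi_*\le\pi/X$. Hence $\|\mathcal R(\xi_*)\|\ge X/\pi$.

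*On the horizontal sides.* Throughout the rectangle, $0<\arg\xi\le8/X$. On either horizontal side, the numbers $\sin\phi_i$ therefore share one sign and have modulus at least $10/X$. Taking the imaginary part of the quadratic form of $U+M_\xi$ gives $\|\mathcal R\|\le X/10$.

*On the whole rectangle.* For $\operatorname{Re}\xi>1$ we have $\|\mathcal R^{-1}\|\le e^{2X}$. So $2nX-\log|\det\mathcal R^{-1}|$ is nonnegative and harmonic there. At the real point $X$ it is at most $2nX$, because $\mathcal R^{-1}(X)\succeq I$. The rectangle lies in the disc $|\xi-X|\le0.6(X-1)$, where Harnack's inequality bounds this function by $8nX$. Thus
$$
\|\mathcal R\|\le\frac{\|\mathcal R^{-1}\|^{n-1}}{|\det\mathcal R^{-1}|}\le e^{8nX}.
$$

The function $\log\|\mathcal R\|$ is subharmonic. Since $\cos1>1/2$, the last two estimates show that on the boundary it is at most the harmonic function
$$
\log\frac X{10}+16nX\,\frac{\operatorname{Re}\cosh((\xi-\xi_*)/h)}{\cosh(X/(2h))}.
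$$
Comparing the two at $\xi_*$ gives
$$
\log\frac{10}{\pi}\le\frac{16nX}{\cosh(X^2/40)},
$$
so $X=O(\sqrt{\log n})$.

In both cases, $2\gamma d_i\tau^{\alpha_i}\le2\|M\|\le\exp(C\sqrt{\log n})$ for all $i$. Hence $\tau\Omega\le\exp(C\sqrt{\log n}/\alpha)$, and the theorem follows. ∎

**Corollary 1.** Fix $\alpha\in(0,1)$, and consider connected undirected networks of $n\ge10$ agents with a common delay.

(a) For each fixed $\Lambda>1$, the largest possible number of windows that meet $(0,\Lambda\hat\tau]$ is of exact order $n^2$.

(b) The largest possible total number of windows, $W_\alpha(n)$, satisfies
$$
\binom{\lfloor n/5\rfloor}2+1\le W_\alpha(n)\le n^2\exp\big(C'\sqrt{\log n}/\alpha\big),
$$
where $C'$ is an absolute constant. In particular, $W_\alpha(n)=n^{2+o(1)}$.

**Proof.** Theorems 2 and 3 give (a), and Theorem 2 gives the lower bound in (b). For the upper bound, apply Theorem 3 with the value of $\Lambda$ from Theorem 4. ∎

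## 5. Examples

**Example 1.** Consider a path of five agents in which only the middle agent is fractional. This is the spider of Theorem 1 with $r=1$. In (7), take $b_1=0$ and $c_1=-\frac34m_1\operatorname{Re}v$. At $t=-m_1u^2$ with $u\ge0$, the larger real part of the two critical roots is
$$
-\varepsilon^4\Big(m_1\operatorname{Re}v\,\big(u-\tfrac12\big)\big(u-\tfrac32\big)+o(1)\Big).
$$
For small $\varepsilon$, the path therefore reaches consensus at the delay $\pi/2-4m_1\varepsilon^4$, fails at $\pi/2-m_1\varepsilon^4$, and reaches consensus again at $\pi/2$. If the middle agent is given order one, Remark 1 shows that the same path has a single window.

**Example 2.** This example explains why $\hat\tau$, rather than (1), is used as the reference scale. When $2\gamma\bar d\ge1$, the first bound in (1) is at most $\hat\tau$, so it is valid for the connected networks considered here. At lower gain, both bounds in (1) can fail.

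Take $\alpha=1/2$ and $\gamma=1/4$. Join two integer-order agents with weight $1$, and attach a fractional agent with weight $\varepsilon$. As $\varepsilon\to0$, both bounds in (1) tend to $2\pi$, whereas $\hat\tau\to\pi$. The limiting determinant has the factor $se^{s\tau}+1/2$. This factor vanishes at $s=j/2$ when $\tau=\pi$, so by Remark 1 it has a zero in the right half-plane for every $\tau>\pi$. For small $\varepsilon$, consensus thus fails at $\tau=4$, although (1) holds.

## 6. Conclusions

On connected undirected compounded-order networks with a common delay, consensus always holds below $\hat\tau$ and never holds above $\exp(C\sqrt{\log n}/\alpha)\hat\tau$. Between these values, no single threshold describes it in general. One fractional agent can create linearly many windows. For each fixed $\alpha\in(0,1)$, the maximum number of windows is of order $n^2$ below any fixed multiple $\Lambda\hat\tau$ with $\Lambda>1$, and it is $n^{2+o(1)}$ in total.

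The constructions are perturbative, and we give no lower bound on the widths of the additional windows. It also remains open whether the factor in Theorem 4 can be replaced by one independent of $n$. If so, Theorem 3 would show that $W_\alpha(n)$ is of exact order $n^2$.
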